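# Predicting and Seeding Threshold Contagion from Aggregated Relational Data: Survey Length up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aggregated relational data (ARD) record how many of a respondent's contacts belong to each of several groups. Their use in studies of contagion has relied on generative network models. We determine how many questions are needed without such a model. We study threshold contagion on one fixed network of $n$ people, with independent thresholds of known distribution. The analyst chooses the groups and everyone answers exactly. Predictions may err by a small additive amount and by a small relative perturbation of the thresholds.

Let $f(m)$ be the probability that $m$ adopting contacts suffice for adoption. For every $f$, on networks of maximum degree $d\le n/2$, predicting increasing statistics of counterfactual cascades takes
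$$1+d\,\max_{m\ge1}\min\{f(m),1/m\}$$
questions, up to logarithmic factors. One survey wave suffices for all horizons. The rate is $d\sqrt q$ for simple contagion with transmission probability $q$, and $d/r$ when adoption requires $r$ contacts.

For simple contagion on networks of spectral radius at most $\lambda$, about $1+\lambda\sqrt q$ questions give a $(1-1/e)$-approximation to optimal seeding, within the same tolerances and for every seed budget. Conversely, when degrees are of order $q^{-1}\log n$, any one-wave constant-factor guarantee needs about $q^{-1/2}$ questions. Under two-contact complex contagion it needs about as many questions as recovering the whole network.

## 1 INTRODUCTION

Many interventions are meant to spread. A few people are treated, their contacts adopt, and those contacts persuade others (Banerjee et al., 2013; Beaman et al., 2021). The outcome of one person can then depend on treatments many links away, and the value of an assignment depends on the whole network.

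Measuring that network is expensive. A common substitute is **aggregated relational data (ARD)**, in which respondents report only how many contacts they have in given groups. Wilkins-Reeves et al. (2026) develop causal inference from such data for a single network. They fit a generative graph model and average exposures over it. Among the problems they leave open are misspecified graph models, heavy-tailed networks and global exposure maps.

A cascade is a global exposure map, and a small group of overlooked links can decide its size. This paper therefore asks a prior question: on an arbitrary network, how long must an ARD survey be before it can predict a contagion or say whom to seed?

The answer depends on the **adoption curve** $f(m)$, the probability that $m$ adopting contacts suffice. About $d\log n$ questions recover any network of maximum degree $d$. Up to logarithmic factors, prediction needs the fraction
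$$\kappa(f)=\max_{m\ge1}\min\{f(m),1/m\}$$
of that number. This fraction is of order $\sqrt q$ for simple contagion with transmission probability $q$. It is constant when adoption requires two contacts.

Our approach is design-based. The analyst simulates everyone's threshold *before* writing the questionnaire. For a person with threshold about $m$, it is enough to know their links to a random sample of roughly $1/m$ of the population. Such people form at most an $f(m)$ fraction of the population on average. A link between the two sets can be reported from either end, and choosing the cheaper end gives the minimum in $\kappa(f)$.

Throughout, the network is undirected and fixed before treatment. Thresholds are independent, and their distributions are known or have a known envelope. The analyst chooses the groups, and all counts are exact.

Section 2 sets out the model and a density index that governs the cost on a given network. Section 3 constructs the survey, derives estimates and finite-sample tests, and gives a matching lower bound for every adoption curve. Section 4 treats seeding. Appendix A contains the proofs.

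### 1.1 RELATED WORK

We draw on three literatures. The first uses ARD to learn about networks through a statistical model (Breza et al., 2020, 2023; Davison and Ward, 2026; Wilkins-Reeves et al., 2026). Tseng (2026) gives model-free bounds and questionnaire designs for linear spillovers. We consider nonlinear cascades of unlimited length on the realized graph. To our knowledge, no matching bounds on survey length were known for this problem.

The second studies seeding. Kempe et al. (2003) introduced the general threshold formulation and obtained the factor $1-1/e$ on a known network. The closest work to ours is Eckles et al. (2022), who obtain that factor for simple contagion, up to additive error, by querying individual edges or cascades. Our lower bounds show that counts on common groups can be polynomially less efficient than sampled edges. Chandrasekhar et al. (2024) show that diffusion forecasts are fragile to a few missing links. We quantify how many links a survey can miss.

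The third studies graph queries, since an ARD question is a product of the adjacency matrix with a binary vector. Apers et al. (2022) compute edge connectivity in this model by learning the links of randomly chosen vertices, and they note the $O(d\log n)$ bound for full recovery. Our decoder borrows random group testing (Aldridge et al., 2019) and the peeling of low-degree vertices (Becker et al., 2011). Our seeding rule uses the concave relaxation of coverage in Dughmi et al. (2011). Karimi et al. (2017) apply stochastic gradients to a related relaxation.

## 2 ENVIRONMENT

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $G$ be the adjacency matrix of a simple undirected graph on $V$. Write $N_v$ for the contacts of $v$, $d_v=|N_v|$, and $\lambda(G)$ for the spectral radius. We identify a treatment assignment with its seed set $a\subseteq V$. Logarithms are natural unless a base is shown.

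### 2.1 A STRUCTURAL MODEL OF CONTAGION

Each person has an independent threshold $\theta_v\in(0,\infty]$, with adoption curve $f_v(x)=P(\theta_v\le x)$. For a scale $s>0$, define the adopter sets by $Y_0^s=a$ and
$$Y_{t+1}^s=Y_t^s\cup\{v:\ s\,|N_v\cap Y_t^s|\ge\theta_v\}.\tag{1}$$
We write $Y_t^s(a;\theta)$ when the arguments matter. The actual process has $s=1$. Other scales serve to state our error tolerance. The sets increase with $s$ and decrease with $\theta$.

An **increasing statistic** is a function $H$ of the path $(Y_t)_{t\ge0}$, with values in $[0,1]$, that does not decrease when the sets grow. Examples are the share who adopt by a given date, the final share, and the indicator that a given community is reached. The policy value on the realized graph is
$$\Psi^s(a\mid G)=\mathbb E\,H\big(Y^s(a;\theta)\big).$$

**Simple contagion.** Let $\theta_v$ be exponential with rate $p=-\log(1-q)$, so that $f(m)=1-(1-q)^m$. By memorylessness, (1) has the law of the independent cascade, in which each new adopter transmits to each contact with probability $q_s=1-(1-q)^s$. At $s=1$ this is the diffusion model in Appendix A.1 of Wilkins-Reeves et al. (2026). The final adopter set has the law of the union of the seeds' clusters when each link is kept independently with probability $q_s$ (Kempe et al., 2003).

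**Complex contagion.** Setting $\theta_v=r-\frac12$ gives the rule that $r$ adopting contacts are required. For $r=2$, the process is the same for every $s\in[4/5,6/5]$.

### 2.2 THE MEASUREMENT PROBLEM

A **question** is a list $X\subseteq V$. Each person $v$ answers with $|N_v\cap X|$. A survey consists of $T$ possibly random questions. It is **one-wave** if the lists do not depend on any answers.

**Definition 2.1 (Prediction).** *A survey $\varepsilon$-predicts on a class of networks if the following holds for every $G$ in the class. Given any fixed $a$ and increasing $H$, on which the survey does not depend, the analyst can compute a number $\widehat\Psi$ that, with probability at least $2/3$, satisfies*
$$\Psi^{1-\varepsilon}(a\mid G)-\varepsilon\ \le\ \widehat\Psi\ \le\ \Psi^{1+\varepsilon}(a\mid G)+\varepsilon.\tag{2}$$

Under simple contagion, the change of scale in (2) alters $q$ by a relative amount of at most $\varepsilon$.

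### 2.3 CONTAGION DENSITY

**Definition 2.2.** *The contagion density of $G$ under the curves $(f_v)$ is*
$$\Delta(G)=\sup_{m\in\{1,2,\dots\}}\ \max_{\emptyset\ne A,A'\subseteq V}\ \frac{\sum_{v\in A'}f_v(m)\,|N_v\cap A|}{|A|+m\sum_{v\in A'}f_v(m)}.$$

To interpret it, keep each sender in $A$ with probability $1/m$ and each receiver $v\in A'$ with probability $f_v(m)$. The ratio is the expected number of surviving links divided by the expected number of survivors.

For a common curve $f$, let $\nu(f)=\max_m\sqrt{f(m)/m}$. The maxima in $\kappa$ and $\nu$ are over positive integers.

**Lemma 2.3.** *If $f_v=f$ for all $v$, then*
$$\Delta(G)\le\kappa(f)\max_v d_v\qquad\text{and}\qquad\Delta(G)\le\tfrac12\,\nu(f)\,\lambda(G).$$
*For arbitrary curves, if $\theta_v\ge\phi d_v$ almost surely for all $v$ and some $\phi>0$, then $\Delta(G)\le1/\phi$.*

The spectral bound is useful when degrees are heavy-tailed. A star with $d$ leaves, for example, has spectral radius $\sqrt d$.

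## 3 PREDICTION AND INFERENCE

### 3.1 A SURVEY THAT SIMULATES THE CASCADE

Fix curves $(f_v)$, a density budget $\Delta_0\ge1$, and $\varepsilon,\delta\in(0,1)$. Set
$$w=\log(12n^3/\delta),\qquad \ell=12w/\varepsilon^2,\qquad K=\lceil12\Delta_0\ell\rceil,\qquad R=\lceil e(K+1)w\rceil.$$

**The workflow.**

1. Draw independent uniform variables $U_v$ on $(0,1)$. For $j=0,\dots,J=\lceil\log_2(2n)\rceil$, form the receiver list $E_j=\{v:U_v\le f_v(2^j)\}$.
2. Independently, form a sender list $S_j$ by including each person with probability $\alpha_j=\min\{1,\ell/2^j\}$.
3. Ask about each $E_j$ and $S_j$, and about $R$ independent sublists of each. A sublist retains each member independently with probability $1/(K+1)$.
4. Decode the links between $S_j$ and $E_j$ for every $j$, as in Appendix A.2. The decoder may *abort*, which the analyst observes.

The same answers serve any curves $g_v\le f_v$. Put $\theta_v^g=\inf\{x:g_v(x)\ge U_v\}$. These thresholds are independent and have curves $g_v$. If $\theta_v^g\le2^J$, let $j(v)$ be the least $j\ge0$ with $\theta_v^g\le2^j$. Then $v\in E_{j(v)}$, so the analyst can evaluate
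$$\widehat x_v(A)=|N_v\cap S_{j(v)}\cap A|\,/\,\alpha_{j(v)}$$
for any set $A$. The simulated cascade starts from $\widehat Y_0=a$ and follows
$$\widehat Y_{t+1}=\widehat Y_t\cup\{v:\ \theta_v^g\le2^J,\ \widehat x_v(\widehat Y_t)\ge\theta_v^g\}.\tag{3}$$

**Theorem 3.1 (Simulation on an arbitrary network).** *This one-wave survey has $O(\Delta_0\varepsilon^{-2}\log^3(n/\delta))$ questions, and the decoding and simulation take polynomial time. Fix $G$, a seed set $a$, and curves $g_v\le f_v$. If $\Delta(G)\le\Delta_0$, then with probability at least $1-\delta$ the decoder does not abort and*
$$Y_t^{1-\varepsilon}(a;\theta^g)\ \subseteq\ \widehat Y_t\ \subseteq\ Y_t^{1+\varepsilon}(a;\theta^g)\qquad\text{for all }t\ge0.\tag{4}$$
*For every $G$, whatever its density, the probability that the decoder does not abort and (4) fails is at most $\delta$.*

The number of questions depends neither on the horizon nor on the number of seeds. The simulated adopter sets depend on the sample used to count them, so one might expect to need a new sample in each period. The proof avoids this by checking the sample only on the two outer processes in (4), which are independent of it.

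By Lemma 2.3, suppose adoption requires a fixed fraction of one's contacts and degrees are known in advance. Then polylogarithmically many questions suffice on every network.

### 3.2 POLICY VALUES AND TESTS

**Corollary 3.2 (Policy values).** *Suppose $\Delta(G)\le\Delta_0$. Let $\mathcal M$ be a finite collection of triples $(a,H,g)$ with $g_v\le f_v$, chosen independently of the survey. A one-wave survey with*
$$O\big(\Delta_0\,\varepsilon^{-4}\log^3(n/\varepsilon)\,\log(2|\mathcal M|/\delta)\big)$$
*questions gives estimates that satisfy (2), under the respective curves $g$, for all triples simultaneously with probability at least $1-\delta$.*

The simulator also supports inference on the adoption curves from one observed cascade. Let $H_{\rm obs}$ be an increasing statistic of a cascade whose seeds and thresholds are independent of each other and of the survey. Consider the null hypothesis that the true curves are at most $g_v$, and suppose $g_v(x/(1-\varepsilon))\le f_v(x)$ for all $v$ and $x$.

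Run $B$ independent copies of the survey. In each, simulate from the observed seeds with thresholds $(1-\varepsilon)\theta^g$. Let $\widehat H_b$ be the resulting statistic, with $\widehat H_b=1$ after an abort.

**Corollary 3.3 (A finite-sample test).** *Let $\widehat p=(1+\#\{b:\widehat H_b\ge H_{\rm obs}\})/(B+1)$. On every network, under the null, $P(\widehat p\le\alpha)\le\alpha+B\delta$. If $\Delta(G)\le\Delta_0$, then with probability at least $1-B\delta$, $\widehat p$ lies between the full-network Monte Carlo $p$-values computed from the same draws $\theta^g$ at scales $1$ and $(1+\varepsilon)/(1-\varepsilon)$.*

No central limit theorem or weak-dependence condition is involved.

### 3.3 A MATCHING LOWER BOUND FOR EVERY ADOPTION CURVE

**Theorem 3.4.** *Let $f$ be any common adoption curve. Consider a survey with $T$ questions, possibly chosen adaptively, that $\frac15$-predicts on a class of networks.*

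*(a) If the class is all networks of maximum degree at most $d$, where $n\ge2d$, then*
$$T\ge\frac{\lfloor d\,\kappa(f)/2\rfloor}{25\log_2n}.$$

*(b) If the class is all networks of spectral radius at most $\lambda$, where $n\ge\lambda^2$, then*
$$T\ge\frac{\lfloor\lambda\,\nu(f)/2\rfloor}{25\log_2n}.$$

Together with Lemma 2.3 and Corollary 3.2, this determines the survey length for each fixed $\varepsilon\le1/5$. Up to logarithmic factors it is $1+d\kappa(f)$ in case (a) and $1+\lambda\nu(f)$ in case (b). Further waves cannot improve these rates.

**Table 1.** Questions needed for prediction, omitting logarithmic factors and the additive 1.

| Adoption rule | Maximum degree $d$ | Spectral radius $\lambda$ |
|---|---|---|
| Any curve $f$ | $d\,\kappa(f)$ | $\lambda\,\nu(f)$ |
| Simple contagion | $d\sqrt q$ | $\lambda\sqrt q$ |
| $r$ adopting contacts | $d/r$ | $\lambda/\sqrt r$ |

The result also separates two survey instruments. Under simple contagion, suppose each respondent names each contact independently with probability $q$. This gives an exact draw of the transmission network, using at most $qd$ names per person on average. When $qd$ is of constant order, a constant number of names per person therefore does the work of about $\sqrt d$ ARD questions.

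The cause is that people with the same contacts give the same ARD answers. Their random nominations, in contrast, carry independent information.

## 4 SEEDING

In this section $H$ is the final share of adopters. Applying Corollary 3.2 to all seed sets of size $k$ gives nearly optimal seeds for any adoption curve. It does so by exhaustive search, with a survey whose length grows linearly in $k$. For simple contagion both costs can be removed, at the price of the factor $1-1/e$.

Write $\overline\Psi(a\mid G)$ for the average of $\Psi^s(a\mid G)$ over $s\in[1-\varepsilon,1+\varepsilon]$. This is the value of $a$ when the transmission rate is slightly uncertain.

**Theorem 4.1 (Seeding for every budget).** *Consider simple contagion with $q\in(0,1)$, and fix $\lambda>0$ and $\varepsilon\in(0,1/5]$. There is a one-wave survey with*
$$O\big((1+\lambda\sqrt q)\,\varepsilon^{-10}\log^4(n/\varepsilon)\big)$$
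*questions that has the following property. For every $G$ with $\lambda(G)\le\lambda$ and every $k\le n$, a randomized polynomial-time rule selects a set $\widehat a$ of at most $k$ seeds with*
$$\mathbb E\,\overline\Psi(\widehat a\mid G)\ \ge\ (1-1/e)\max_{|a|\le k}\overline\Psi(a\mid G)-6\varepsilon.$$

Theorem 3.4 requires one survey to be ready for any later counterfactual. Choosing one or two seeds is a single task, known in advance, and might be much easier. In the following two settings it is not.

**Theorem 4.2 (Lower bounds for seeding).** *For every $\rho\in(0,1)$ there are constants $c,C>0$ for which the conclusion below holds in each of these settings.*

*(a) Simple contagion with $C\log n/n\le q\le c$, $k=1$, $d=Cq^{-1}\log n$, and $T\le cq^{-1/2}/\log n$.*

*(b) Two-contact complex contagion with $C\le d\le n/C$, $k=2$, and $T\le cd/\log n$.*

*For every one-wave survey with $T$ questions and every rule that selects at most $k$ seeds $\widehat a$, some network of maximum degree at most $d$ satisfies*
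$$\max_{|a|\le k}\Psi^{4/5}(a\mid G)\ge c\qquad\text{and}\qquad\mathbb E\,\Psi^{6/5}(\widehat a\mid G)\le\rho\max_{|a|\le k}\Psi^{4/5}(a\mid G).$$

In setting (a), $\lambda(G)\le d$, so Theorem 4.1 matches the lower bound up to logarithmic factors. In setting (b), recovering the whole network matches it. Thus, in the worst case, a one-wave ARD survey saves at most logarithmic factors over full recovery when choosing two seeds for complex contagion.

This does not conflict with the reanalysis of Beaman et al. (2021) by Wilkins-Reeves et al. (2026). That exercise concerns regressions on fixed seed sets under a blockmodel. Theorem 4.2 shows that choosing the seeds from a much shorter one-wave survey requires restrictions on the network beyond a degree bound.

## 5 CONCLUSION

On a network with no generative model, the adoption curve determines how much an ARD survey can save over a census. The saving is a factor of about $\sqrt q$ for simple contagion and $1/r$ for an $r$-contact threshold. One wave attains these rates for prediction at all horizons.

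The results have limitations. The surveys use randomized lists and exact counts from everyone, which is more realistic for platform queries than for interviews. The constants and logarithmic factors are large, and we make no claim of savings at village scale. The lower bounds are worst-case statements. For seeding under simple contagion, we establish the rate only in the degree regime of Theorem 4.2(a). The rate on much denser networks, and the value of a second wave for seeding, remain open.

## A PROOFS

We use three standard Chernoff bounds. Let $X$ be a sum of independent indicators with mean $\mu\le\bar\mu$, and let $\varepsilon\in(0,1)$. Then
$$P(X\le(1-\varepsilon)\mu)\le e^{-\varepsilon^2\mu/2},\qquad P(X\ge(1+\varepsilon)\bar\mu)\le e^{-\varepsilon^2\bar\mu/3},$$
and $P(X\ge K)\le2^{-K}$ whenever $K\ge6\mu$.

### A.1 PROOF OF LEMMA 2.3 AND THE ENTRIES OF TABLE 1

Write $e(A,A')=\sum_{v\in A'}|N_v\cap A|$. For a common curve, the ratio in Definition 2.2 is
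$$\frac{f(m)\,e(A,A')}{|A|+mf(m)|A'|}.$$
If degrees are at most $d$, then $e(A,A')\le d\min\{|A|,|A'|\}$, so the ratio is at most $d\min\{f(m),1/m\}$.

Also $e(A,A')\le\lambda(G)\sqrt{|A||A'|}$, while the denominator is at least $2\sqrt{mf(m)|A||A'|}$. This gives the spectral bound.

For the last claim, $f_v(m)>0$ implies $d_v\le m/\phi$. The numerator is therefore at most $(m/\phi)\sum_{v\in A'}f_v(m)$. ∎

For simple contagion, $f(m)\le qm$ with equality at $m=1$. Hence $\nu=\sqrt q$ and $\kappa\le\sqrt q$. Taking $m=\lceil q^{-1/2}\rceil$ gives $\kappa\ge\sqrt q/2$. For the $r$-contact rule, both maxima occur at $m=r$.

### A.2 PROOF OF THEOREM 3.1

Give each person a sender copy and a receiver copy, and call these copies *nodes*. Join sender $u$ to receiver $v$ when $G_{uv}=1$. Let $\Gamma_j$ be the subgraph induced by the senders in $S_j$ and the receivers in $E_j$. There are $J+1\le2n$ levels $j$.

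**Step 1: The decoder.** Fix $j$. A sender's answers about $E_j$ and its sublists count its neighbors in $\Gamma_j$. The same is true of a receiver's answers about $S_j$ and its sublists.

Process the nodes one at a time. After subtracting links already found, a node's answers count its unprocessed neighbors. Choose the first unprocessed node, in a fixed ordering, that has at most $K$ of them. If unprocessed nodes remain and none qualifies, abort. Otherwise, declare its unprocessed neighbors to be the members of the opposite list that belong to no sublist with residual count zero, and mark the node processed.

Consider the ideal run in which every declaration is correct. It depends only on $\Gamma_j$, so it is independent of the coins that define the sublists. At any step of that run, let $X$ be the true set of unprocessed neighbors, so $|X|\le K$. No member of $X$ belongs to a sublist with residual count zero. A given nonmember belongs to a given sublist that misses $X$ with probability at least
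$$\frac1{K+1}\Big(1-\frac1{K+1}\Big)^K\ge\frac1{e(K+1)}.$$
That nonmember is therefore wrongly declared with probability at most $e^{-w}$.

Take a union bound over levels, nodes and nonmembers. The actual and ideal runs agree except with probability $4n^3e^{-w}=\delta/3$. This holds for every $G$.

**Step 2: The ideal run finishes when $\Delta(G)\le\Delta_0$.** Fix $j$ and put $m=2^j$. Take any set $A$ of senders and $A'$ of receivers in the full bipartite graph, not both empty. We claim that at least one of the following exists:

- a sender $u\in A$ with $\sum_{v\in A'\cap N_u}f_v(m)\le2\Delta_0$;
- a receiver $v\in A'$ with $|N_v\cap A|\le2\Delta_0m$.

This is immediate if one set is empty. Otherwise, suppose neither exists. The numerator in Definition 2.2 then exceeds $2\Delta_0|A|$ and is at least $2\Delta_0m\sum_{v\in A'}f_v(m)$. Averaging these inequalities contradicts $\Delta(G)\le\Delta_0$.

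Removing such nodes one at a time orders all $2n$ nodes, without reference to the random lists. For each node, the number of its later neighbors that belong to $\Gamma_j$ is a sum of independent indicators. Its mean is at most $2\Delta_0$ for a sender and at most $2\Delta_0m\alpha_j\le2\Delta_0\ell$ for a receiver.

Since $K\ge12\Delta_0\ell$, all these numbers are at most $K$, at all levels, except with probability $4n^22^{-K}\le\delta/3$. On that event, every nonempty set of nodes of $\Gamma_j$ has a member with at most $K$ neighbors in the set, namely its earliest member. The ideal run therefore does not abort.

**Step 3: Accuracy along the outer processes.** Condition on $(U_v)$ and write $\theta=\theta^g$. The sets $Y_t^\pm=Y_t^{1\pm\varepsilon}(a;\theta)$ are now fixed, and the sender lists retain their law. Both sequences are constant from $t=n$ onward.

We show that, except with probability $\delta/3$, the following hold for all $t\le n$ and all $v$ with $\theta_v\le2^J$:
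$$(1-\varepsilon)|N_v\cap Y_t^-|\ge\theta_v\ \Longrightarrow\ \widehat x_v(Y_t^-)\ge\theta_v,\tag{5}$$
$$(1+\varepsilon)|N_v\cap Y_t^+|<\theta_v\ \Longrightarrow\ \widehat x_v(Y_t^+)<\theta_v.\tag{6}$$
Let $\alpha=\alpha_{j(v)}$. If $\alpha=1$, the counts are exact and both implications hold. Otherwise $j(v)\ge1$ and $\theta_v>2^{j(v)-1}$, so $\alpha\theta_v>\ell/2$.

Under the premise of (5), the binomial variable $\alpha\widehat x_v(Y_t^-)$ has mean at least $\alpha\theta_v/(1-\varepsilon)$. The implication fails with probability at most $e^{-\varepsilon^2\ell/4}$.

Under the premise of (6), $\alpha\widehat x_v(Y_t^+)$ has mean at most $\bar\mu=\alpha\theta_v/(1+\varepsilon)$, and $\bar\mu\ge\ell/4$. The implication fails with probability at most $e^{-\varepsilon^2\ell/12}=e^{-w}$.

The total failure probability is at most $2n(n+1)e^{-w}\le\delta/3$.

**Step 4: Comparison.** Assume (5) and (6). We prove $Y_t^-\subseteq\widehat Y_t\subseteq Y_t^+$ by induction, starting from equality at $t=0$. A nonseed with $\theta_v>2^J\ge2n$ adopts in none of the three processes, so consider the other people.

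If $v\in Y_{t+1}^-\setminus Y_t^-$, then (5) gives $\widehat x_v(\widehat Y_t)\ge\widehat x_v(Y_t^-)\ge\theta_v$. Hence $v\in\widehat Y_{t+1}$.

If $v\notin Y_{t+1}^+$, then $v\notin\widehat Y_t$, and (6) gives $\widehat x_v(\widehat Y_t)\le\widehat x_v(Y_t^+)<\theta_v$. Hence $v\notin\widehat Y_{t+1}$.

This proves (4). Only Step 2 used the density bound, so both probability statements follow. The survey has $2(J+1)(R+1)=O(\Delta_0\varepsilon^{-2}\log^3(n/\delta))$ questions. Decoding takes at most $2n$ steps per level, and (3) stabilizes within $n$ periods. ∎

### A.3 PROOFS OF COROLLARIES 3.2 AND 3.3

For Corollary 3.2, use $B=\lceil2\varepsilon^{-2}\log(2|\mathcal M|/\delta)\rceil$ independent copies of the survey, each with failure probability $\varepsilon/2$. For a fixed triple, let $\widehat H$ be the statistic of the simulated path, or zero after an abort. By (4),
$$\Psi^{1-\varepsilon}(a\mid G)-\varepsilon/2\le\mathbb E\widehat H\le\Psi^{1+\varepsilon}(a\mid G)+\varepsilon/2.$$
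By Hoeffding's inequality, the average over copies is within $\varepsilon/2$ of its mean except with probability $\delta/|\mathcal M|$. A union bound completes the proof.

For Corollary 3.3, condition on the seeds. With thresholds $(1-\varepsilon)\theta^g$, the inclusions (4) read
$$Y_t^1(a;\theta^g)\subseteq\widehat Y_t\subseteq Y_t^{(1+\varepsilon)/(1-\varepsilon)}(a;\theta^g).$$
This gives the comparison of $p$-values when $\Delta(G)\le\Delta_0$.

On any network, an abort counts as an exceedance. Hence, except with probability $B\delta$, $\widehat p$ is at least the full-network $p$-value at scale 1. If the true curves equal $g$, that $p$-value is valid by exchangeability. If they are smaller, $H_{\rm obs}$ is stochastically smaller, so it remains valid. ∎

### A.4 PROOF OF THEOREM 3.4

Fix integers $m,D\ge1$ with $f(m)>0$, and let $b=\lceil1/f(m)\rceil\le2/f(m)$. Form $D$ sender groups of size $2m$ and $D$ receiver groups of size $b$, all disjoint. Let $Z$ be a uniform binary $D\times D$ matrix. Join sender group $i$ completely to receiver group $j$ when $Z_{ij}=1$. Add no other links.

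Seed sender group $i$, and let $H$ indicate that someone in receiver group $j$ adopts in period 1. If $Z_{ij}=0$, then $\Psi^{6/5}=0$. If $Z_{ij}=1$, then
$$\Psi^{4/5}\ge1-(1-f(m))^b\ge1-1/e.$$
An estimate satisfying (2) is at most $0.2$ in the first case and at least $0.43$ in the second. The analyst can therefore guess each $Z_{ij}$ with error probability at most $1/3$.

By Fano's inequality, the answers and the analyst's randomness carry at least $0.08$ bits about each entry. The entries are independent, so they carry at least $0.08D^2$ bits about $Z$.

All members of a group give identical answers. Given the analyst's randomness, the answers thus take at most $n^{2DT}$ values, even if questions are adaptive. Hence $2DT\log_2n\ge0.08D^2$, that is,
$$T\ge D/(25\log_2n).$$

It remains to choose $m$ and $D$. There is nothing to prove when the floor in the theorem is zero.

For (a), take $m$ attaining $\kappa$ and $D=\lfloor d\kappa/2\rfloor$. Both $2m$ and $b$ are at most $2/\kappa$. Each side therefore has at most $d$ people, which gives the required bounds on degree and population.

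For (b), take $m$ attaining $\nu$ and $D=\lfloor\lambda\nu/2\rfloor$. The spectral radius is at most $D\sqrt{2mb}\le2D/\nu\le\lambda$. The number of people used is $D(2m+b)\le4D/\nu^2\le\lambda^2/D\le n$. ∎

### A.5 PROOF OF THEOREM 4.1

**Step 1: A concave objective.** For a probability vector $\pi$ on $V$, let $\mu_\pi=(1-\varepsilon)\pi+\varepsilon\mathbf 1/n$. Draw $s$ uniformly from $[1-\varepsilon,1+\varepsilon]$ and keep each link independently with probability $q_s$. Define
$$F(\pi)=\mathbb E\sum_{\text{clusters }X}\frac{|X|}n\big(1-e^{-k\mu_\pi(X)}\big).$$
This function is concave.

Draw $k$ seeds independently from $\mu_\pi$. They miss $X$ with probability $(1-\mu_\pi(X))^k\le e^{-k\mu_\pi(X)}$. Their expected value under $\overline\Psi$ is therefore at least $F(\pi)$.

Let $a^*$ maximize $\overline\Psi$, with $|a^*|=k$, and let $\pi^*$ be uniform on $a^*$. Every cluster that meets $a^*$ has $k\mu_{\pi^*}(X)\ge1-\varepsilon$. Hence
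$$F(\pi^*)\ge(1-1/e)\,\overline\Psi(a^*\mid G)-\varepsilon.\tag{7}$$

**Step 2: The gradient.** Let $\theta$ have independent exponential coordinates of rate $p$, and let $X_v^s$ be the final set of $Y^s(\{v\};\theta)$. For each $s$ it has the law of the cluster of $v$. Therefore $\partial_vF(\pi)=\mathbb E\,\gamma_\pi(X_v^s)$, where
$$\gamma_\pi(X)=\psi(|X|)\,e^{-(1-\varepsilon)k\pi(X)},\qquad\psi(y)=(1-\varepsilon)\frac{ky}n\,e^{-\varepsilon ky/n}.$$
The function $\psi$ is unimodal and bounded by $1/(e\varepsilon)$, whatever the value of $k$.

Let $\Omega(X)$ be the total variation of $\psi$ on $[0,|X|]$ plus $(1-e^{-(1-\varepsilon)k\pi(X)})/(e\varepsilon)$. Then $\Omega$ is increasing in $X$ and takes values in $[0,3/(e\varepsilon)]$. If $X$ and $X'$ both lie between $X^-$ and $X^+$, then
$$|\gamma_\pi(X)-\gamma_\pi(X')|\le\Omega(X^+)-\Omega(X^-).\tag{8}$$

**Step 3: Estimating the gradient.** Split $[1-\varepsilon,1+\varepsilon]$ into $h=\lceil\varepsilon^{-2}\rceil$ equal intervals $[s_{i-1},s_i]$. Use the survey of Theorem 3.1 with curve $f(x)=1-e^{-2px}$, accuracy $\varepsilon/(2h)$ and failure probability $\varepsilon^2$. Since $f(m)\le2qm$, Lemma 2.3 permits $\Delta_0=1+\lambda\sqrt q$.

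Draw $I$ uniformly from $\{1,\dots,h\}$, independently of the survey. Simulate from each single seed $v$, using the thresholds $\theta$ divided by the midpoint of interval $I$. Let $\widehat X_v$ be the final set, or $\{v\}$ after an abort. For each $v$, Theorem 3.1 gives
$$X_v^{s_{I-1}}\subseteq\widehat X_v\subseteq X_v^{s_I}$$
except with probability $\varepsilon^2$.

Realize $s$ as a uniform point of interval $I$. Then $X_v^s$ lies between the same two sets. Apply (8) and average over $I$. The increments of $\Omega$ telescope, so for every fixed $\pi$ and $v$,
$$\big|\mathbb E\,\gamma_\pi(\widehat X_v)-\partial_vF(\pi)\big|\le\frac3{e\varepsilon h}+\frac{\varepsilon^2}{e\varepsilon}\le2\varepsilon.\tag{9}$$
No independence across $v$ is needed.

**Step 4: Optimization.** Include $B=\lceil\varepsilon^{-4}\log n\rceil$ independent copies of this survey in one wave. Run exponential weights on $V$. In round $b$, the current vector is $\pi^b$, and copy $b$ supplies the gains $\widehat g^{\,b}_v=\gamma_{\pi^b}(\widehat X_v)\in[0,1/\varepsilon]$.

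For arbitrary gains in $[0,1]$, exponential weights has regret at most $\sqrt{B\log n/2}$ after $B$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Rescaling gives
$$\frac1B\sum_b\langle\widehat g^{\,b},\pi^*-\pi^b\rangle\le\varepsilon.$$
The vector $\pi^b$ is independent of copy $b$, and $\|\pi^*-\pi^b\|_1\le2$. Let $\bar\pi=B^{-1}\sum_b\pi^b$. Concavity and (9) yield
$$F(\pi^*)-\mathbb EF(\bar\pi)\le\frac1B\sum_b\mathbb E\langle\nabla F(\pi^b),\pi^*-\pi^b\rangle\le5\varepsilon.$$
Draw the $k$ seeds from $\mu_{\bar\pi}$. Step 1 and (7) give the stated guarantee.

Each copy has $O(\Delta_0\varepsilon^{-6}\log^3(n/\varepsilon))$ questions, none of which depends on $k$. ∎

### A.6 PROOF OF THEOREM 4.2

We build a chain of villages. The answers will reveal almost nothing about which neighboring villages can transmit to each other.

**Step 1: The common structure.** Take $M$ villages of $W$ people each, where $n/(4M)\le W\le n/(2M)$. Between villages $i$ and $i+1$ place a *junction* with $D$ left groups and $D$ right groups, each of size $m$. Join left and right groups completely according to a uniform binary matrix $Z^i$.

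Choose one left group $u_i$ and one right group $v_i$ uniformly, and call them the *ports*. All these choices are independent. Put $\xi_i=Z^i(u_i,v_i)$.

The remaining links, specified in Steps 3 and 4, depend only on the ports. The vertex sets of the villages and junctions are fixed. The junctions contain at most $W$ people in total, and everyone left over is isolated.

A *run* is a maximal interval of villages joined by junctions with $\xi_i=1$. Let $\Lambda$ be the length of the longest run. The $\xi_i$ are independent fair bits, so we can fix $M=M(\rho)$ with $\mathbb E\Lambda\ge32/\rho$.

A seed *touches* its own village, or both ends of its junction. Let $Q(a,\xi)\le M$ count the villages in runs that contain a touched village. We will verify, for every realization, that
$$\max_{|a|\le k}n\Psi^{4/5}(a\mid G)\ge\Lambda W/2,\qquad n\Psi^{6/5}(a\mid G)\le(Q(a,\xi)+3)W\quad\text{for }|a|\le k.\tag{10}$$

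**Step 2: The information bound.** Let $\omega$ contain all the analyst's randomness. Let $O_i$ be the answers that would be given if only the links specified by $Z^i$ existed. Because the survey is one-wave, $O_i$ is a function of $(Z^i,\omega)$ and is independent of the ports. Group members answer identically, so the entropy of $O_i$ given $\omega$ is at most $2DT\log n$.

Writing $\mathrm I$ for mutual information, independence of the entries of $Z^i$ gives
$$\mathrm I(\xi_i;O_i,u_i,v_i\mid\omega)=\frac1{D^2}\sum_{x,y}\mathrm I(Z^i_{xy};O_i\mid\omega)\le\frac{2T\log n}D.$$
Counts are additive over links. The actual answers are therefore determined by $\omega$, the ports and the $O_i$. Since the junctions are independent given $\omega$, it follows that $\mathrm I(\xi;\widehat a)\le2MT\log n/D$.

Suppose $T\le D/(M^3\log n)$. By Pinsker's inequality, the law of $(\xi,\widehat a)$ is within total variation distance $1/M$ of the product of its marginals.

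The run containing a fixed village has expected length at most 3, and at most four villages are touched. Thus $\mathbb EQ\le12$ under the product law, and $\mathbb EQ\le13$ under the actual law. By (10),
$$\mathbb E\,n\Psi^{6/5}(\widehat a\mid G)\le16W\le\rho\,\mathbb E\max_{|a|\le k}n\Psi^{4/5}(a\mid G).$$
Some realization of $G$ therefore satisfies the second inequality of the theorem. Every realization satisfies the first with $c\le1/(8M)$.

It remains to establish (10) with $D$ of order $q^{-1/2}$ in setting (a) and of order $d$ in setting (b).

**Step 3: Simple contagion.** Divide each village into layers of size $L=\lceil10q^{-1}\log n\rceil$. Join two villagers when they are in the same or consecutive layers. Join port $u_i$ completely to the last layer of village $i$, and port $v_i$ completely to the first layer of village $i+1$. Set
$$m=\Big\lceil\sqrt{2\log(4M)/q}\Big\rceil,\qquad\beta=\frac1{M\sqrt{32\log(4M)}},\qquad D=\Big\lfloor\frac\beta{2qm}\Big\rfloor.$$
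For $q\le c$, $D$ is at least a constant times $q^{-1/2}$. For $q\ge C\log n/n$, we can take $W$ to be a multiple of $L$, and the junctions contain at most $M/q\le W$ people. All degrees are $O(q^{-1}\log n)$.

At scale $4/5$, each link is open with probability at least $0.8q$. A given layer is disconnected with probability at most
$$\sum_{1\le j\le L/2}L^je^{-0.4qjL}\le\sum_{j\ge1}n^{-3j}.$$
A given person has no open link to a given adjacent layer with probability at most $n^{-8}$. Our conditions force $n$ to be large. Hence, with probability at least $3/4$, every village together with its ports is connected.

A junction with $\xi_i=1$ has no open link between its ports with probability at most $e^{-0.8qm^2}\le1/(4M)$. A seed in the longest run thus reaches that entire run with probability at least $1/2$. This is the first part of (10).

At scale $6/5$, each link is open with probability at most $2q$. If $\xi_i=0$, any path between the two ports within the junction has at least three links. The expected number of open paths of this kind is at most
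$$\sum_{j\ge3}m^2(Dm)^{j-1}(2q)^j\le4qm^2\beta^2\le M^{-2},$$
where we used $qm^2\le8\log(4M)$. So, except with probability $1/M$, no cluster crosses a junction with $\xi_i=0$.

The expected number of villagers reached is therefore at most $(Q+1)W$. Junction members and an isolated seed add at most $W+1$. This is the second part of (10).

**Step 4: Two-contact contagion.** Take $m=1$ and $D=\lfloor d\rfloor-4$. Label the people of village $i$ as $x_1,\dots,x_W$, and join $x_j$ to $x_{j+1}$ and $x_{j+2}$. Write $x'_j$ for the people of village $i+1$. Add one further person $z_i$ to junction $i$, and add the links
$$u_i\sim x_{W-1},x_W;\qquad v_i\sim x_{W-2};\qquad z_i\sim x_{W-3},v_i;\qquad v_i,z_i\sim x'_1,x'_2.$$
For large $C$, degrees are at most $d$, $W\ge6$, and the junctions contain at most $W$ people.

Adoption by $x_1$ and $x_2$ spreads through village $i$ and then to $u_i$. If $\xi_i=1$, it continues to $v_i$, then to $z_i$, and then to $x'_1$ and $x'_2$. Two seeds at the start of the longest run therefore reach the whole run. This is the first part of (10).

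For the second part, define the *block* of village $i$ to be the village together with $u_i$, $v_{i-1}$ and $z_{i-1}$, where these exist. Let $X$ consist of the seeds, every junction containing a seed, and the blocks of the $Q$ villages counted above. We check that nobody outside $X$ has two contacts in $X$.

Only unseeded junctions and excluded villages need attention, since both ends of a seeded junction are included.

- In an unseeded junction, a left vertex other than the port can have only $v_i$ as a contact in $X$. A right vertex other than the port can have only $u_i$.
- If village $i$ is included and village $i+1$ is not, then $\xi_i=0$. The only contact of $v_i$ in $X$ is $x_{W-2}$, and that of $z_i$ is $x_{W-3}$.
- If village $i+1$ is included and village $i$ is not, then again $\xi_i=0$. The only contact of $x_{W-2}$ in $X$ is $v_i$, and that of $x_{W-3}$ is $z_i$.

No other person outside $X$ has a contact in $X$. The cascade therefore stays within $X$, and $|X|\le QW+W+2\le(Q+3)W$. This proves (10) and the theorem. ∎
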